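# A Sharp Consistency Guarantee for Distributional Data Valuation

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributional Shapley value of a point is the mean of its data Shapley value over a random data set. A broker who lists it as a price is therefore right on average. Each buyer, however, holds a single data set, and the mean does not say what the point will be worth to that buyer.

We determine the worst case for points with diminishing returns, a class that covers all monotone submodular potentials. For every data set size, each moment of order at least one of the ratio of value to price is maximized by a game in which the point shares credit with its duplicates. In particular, the root-mean-square relative pricing error is at most a universal constant, approximately $0.605$, and this constant is optimal. We also find the worst-case rates of both tails. Finally, we characterize the semivalues that admit a guarantee of this kind: their mixing measure must give $[0,t]$ mass at least $e^{-O(1/t)}$. The Banzhaf value fails this test, and its worst-case relative variance on $m$ points is exactly $(9/8)^{m-1}-1$.

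## 1 Introduction

A data market needs prices that can be set before any data changes hands. The data Shapley value [GZ19, JDW+19] does not supply them, since the value of a point depends on everything else its buyer owns. Ghorbani, Kim, and Zou [GKZ20] addressed this difficulty with the *distributional Shapley value* $\nu$, the expectation of the data Shapley value $\phi$ when the other points are drawn from a distribution $\mathcal D$. In their case study, a broker lists $\nu$, each buyer computes $\phi$ on private data, and the two agree reasonably well.

The formal guarantee behind this agreement is the identity $\mathbb E\phi=\nu$. That identity leaves open the possibility that nearly every buyer finds the point almost worthless, while a rare buyer accounts for the mean. Additive error bounds are of limited help, because values shrink as data sets grow, and they shrink at different rates for different points. We therefore ask about the ratio:

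*How far can $\phi/\nu$ be from $1$, and which valuation problem is the worst?*

Some assumption is needed, since a point may be useful only together with a rare partner. We assume that the point has *diminishing returns*: it never hurts, and it helps less as data accumulates. We make no assumption about smoothness, stability, the distribution, or the size of the data set.

### Our contributions

**Extremal.** In Section 2, we show that duplicates are the worst case. For each data set size, and for each $r\ge1$ as well as $r=-1$, the largest possible $\mathbb E[(\phi/\nu)^r]$ is attained when $\phi=1/(1+N)$ with $N$ binomial. The resulting optimal size-free bounds are
$$\operatorname{Var}(\phi)\le(0.366\ldots)\,\nu^2,\qquad \mathbb E[\nu/\phi]\le1.298\ldots$$
As $K\to\infty$, the worst-case probability that the value is at least $K$ times the price is $(1+o(1))e^{-K}$. The worst-case probability that the price is at least $K$ times the value is $K^{-(1+o(1))K}$. The main step shows that, on each level set of the marginal contribution, the *reciprocal* of the Shapley value behaves like a count of duplicates.

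**Comparative.** In Section 3, we characterize the semivalues whose relative variance is bounded in the same way. All Beta Shapley values qualify. The Banzhaf and leave-one-out values do not.

**Economic.** In Section 4, we extend the guarantees to bundles of points, and to buyers whose data differs in size or distribution from what the broker assumed.

### Related works

Kwon, Rivas, and Zou [KRZ21] compute the mean $\nu$ for several learning problems. The fluctuations around it have mostly been studied asymptotically. Kwon and Zou [KZ22] find the asymptotic variance of the fixed-cardinality terms of $\phi$. Wu et al. [WLL+24] study asymptotic normality under deletion stability, and Tamine et al. [THVL26] identify the leading term for smooth functionals of the empirical distribution. Jia and Pei [JP26] estimate the variance by simulation.

The closest result is that of Liu et al. [LLZT26]. They prove that rescaled Shapley values, and indeed all rescaled semivalues, converge at rate $m^{-1/2}$ in a fixed smooth vector measure game. Our hypotheses are incomparable to theirs. Our bounds hold at every finite size, uniformly over potentials, distributions, and points, and in this regime the semivalues behave very differently from one another. We know of no earlier uniform bound on $\phi/\nu$. The multiplicative approximations in [LSWW12, BSV17] concern a fixed game.

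Our tools include Owen's integral formula [Owe72], an inequality from reliability theory [BEM66], and the entropy method for self-bounding functions [BLM00, Mau06]. It is well known that this method gives concentration of a submodular function itself [Von10]. Here we apply it to the reciprocal of one player's share, in a form that is exact for the binomial distribution. Section 3 uses a finite analogue of the restricted hypercontractivity of Nourdin, Peccati, and Yang [NPY20].

## 2 Consistency of Distributional Shapley Values

### Preliminaries

Data sets are finite multisets from a universe $\mathcal Z$. A potential is a measurable real function $U$ of a data set, and $\Delta_zU(S)=U(S\cup\{z\})-U(S)$. Throughout, $m\ge2$ and $n=m-1$, and logarithms are natural.

Let $B=(Z_1,\dots,Z_n)$ consist of independent points. Let $B_t$ retain each point of $B$ independently with probability $t$. Since $\int_0^1t^k(1-t)^{n-k}dt=1/\big(m\binom nk\big)$, the data Shapley value is
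$$\phi=\phi(z;U,B\cup\{z\})=\int_0^1\mathbb E[\Delta_zU(B_t)\mid B]\,dt. \tag{1}$$
We write $\nu=\mathbb E\phi$. When $B\sim\mathcal D^{n}$, this is the distributional Shapley value $\nu(z;U,\mathcal D,m)$. Our upper bounds allow the $Z_i$ to have different distributions. Our lower bounds use i.i.d. points and potentials with values in $\{0,1\}$.

### 2.1 The worst case for a listed price

**Definition 2.1 (Diminishing Returns).** A point $z$ has diminishing returns under $U$ if $\Delta_zU(\emptyset)>0$ and
$$\Delta_zU(S)\ge\Delta_zU(T)\ge0\qquad\text{whenever }S\subseteq T.$$
An *instance of size $m$* consists of such a pair $(U,z)$ and independent points $Z_1,\dots,Z_{m-1}$.

Under a monotone submodular potential, every point either has diminishing returns or has value identically zero. Examples include coverage, nearest-neighbor facility location [WIB15], and the information gain of a Gaussian process [KG05]. Such potentials are used for Shapley-based payments in [SZCL20, HWR+20].

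**Example: duplicates.** Fix a region containing $z$ that has probability $p$ under $\mathcal D$. Let $U(S)=1$ if $S$ meets the region, and $U(S)=0$ otherwise. If $N$ points of $B$ fall in the region, then (1) gives $\phi=\int_0^1(1-t)^Ndt$. Thus $\phi$ is distributed as
$$W_{n,p}=\frac1{1+\mathrm{Bin}(n,p)}.$$
Its mean is $(1-(1-p)^m)/(mp)$, which decreases continuously from $1$ to $1/m$ as $p$ goes from $0$ to $1$. If $n\to\infty$ and $np\to\lambda$, then $N$ tends in distribution to a Poisson variable $N_\lambda$ with mean $\lambda$. The mean of $\phi$ then tends to $1/a(\lambda)$, where $a(\lambda)=\lambda/(1-e^{-\lambda})$.

Our main theorem says that no other pattern of redundancy among the points produces larger relative moments.

**Theorem 2.2.** *Let $r\ge1$ or $r=-1$. The maximum of $\mathbb E[(\phi/\nu)^r]$ over all instances of size $m$ is*
$$C_r(m)=\max_{0\le p\le1}\frac{\mathbb E[W_{n,p}^r]}{(\mathbb EW_{n,p})^r}.$$
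*These constants are nondecreasing in $m$, with limit $C_r=\sup_{\lambda>0}a(\lambda)^r\,\mathbb E[(1+N_\lambda)^{-r}]$.*

Two cases are especially useful. Evaluating the one-variable maxima numerically gives
$$C_2=\sup_{\lambda>0}\frac{\lambda}{2\cosh\lambda-2}\sum_{k\ge1}\frac{\lambda^k}{k\cdot k!}=1.366\ldots,\qquad \kappa:=C_{-1}=\sup_{\lambda>0}\frac{(1+\lambda)(1-e^{-\lambda})}{\lambda}=1.298\ldots$$
The root-mean-square relative error is thus at most $\sqrt{C_2-1}\approx0.605$. The first maximum occurs near $\lambda=2.97$, so the hardest point to price is one of which a buyer already owns about three copies on average.

**Remark.** Monotonicity of $U$ alone gives no bound. Let $U(S)=1$ exactly when $S$ contains both $z$ and a partner $z'$ of probability $p$, and let $U(S)=0$ otherwise. Then $\Pr[\phi>0]\le np$, so $\mathbb E[(\phi/\nu)^2]\ge1/(np)$ by Cauchy–Schwarz. This is unbounded as $p\to0$.

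### 2.2 The effective number of duplicates

We first reduce to marginal contributions that are $0$ or $1$. A *layer* is a measurable function $g$ from data sets to $\{0,1\}$ that is nonincreasing under inclusion and has $g(\emptyset)=1$. Given a layer, define
$$q(t)=\mathbb E[g(B_t)\mid B],\qquad X=\int_0^1q(t)\,dt,\qquad Y=\frac1X-1.$$
Since $(1-t)^n\le q(t)\le1$, we have $0\le Y\le n$. In the duplicates example, $\Delta_zU$ is a layer and $Y=N$.

**Lemma 2.3.** *Let $\psi$ be convex on $(0,\infty)$. For any instance, $\mathbb E\psi(\phi/\nu)$ is at most the supremum of $\mathbb E\psi(X/\mathbb EX)$ over layers.*

*Proof.* For $0\le s<\Delta_zU(\emptyset)$, the function $g_s=\mathbf 1[\Delta_zU>s]$ is a layer, and $\Delta_zU=\int g_s\,ds$. Let $X^{(s)}$ be the corresponding value. By (1),
$$\frac\phi\nu=\int\frac{X^{(s)}}{\mathbb EX^{(s)}}\cdot\frac{\mathbb EX^{(s)}}{\nu}\,ds.$$
The second factor is a probability density in $s$, so Jensen's inequality applies. ∎

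We will use the following elementary fact twice. Suppose $w$ is bounded on $(0,1)$ and has integral zero, with $w\le0$ to the left of some $u_0\in(0,1)$ and $w\ge0$ to its right. Then every nonincreasing integrable $h$ satisfies
$$\int_0^1wh=\int_0^1w\cdot(h-h(u_0))\le0. \tag{2}$$

Let $q_i,X_i,Y_i$ be the quantities above, computed with $Z_i$ deleted from $B$, and let $\delta_i=Y-Y_i$. For an actual count of duplicates, each $\delta_i$ is $0$ or $1$, and their sum is $Y$. The next lemma shows how much of this structure survives in general.

**Lemma 2.4.** *For every layer and every realization of $B$, we have $0\le\delta_i\le1$ for all $i$, and*
$$\sum_i\delta_i^2\ \le\ Y\ \le\ \sum_i\delta_i\ \le\ Y+1.$$

*Proof.* Monotonicity and nonnegativity of $g$ give $(1-t)q_i(t)\le q(t)\le q_i(t)$. The upper bound implies $\delta_i\ge0$.

Next, write $q_i(t)=(1-t)^{\gamma(t)}$ for $0<t<1$. The exponent $\gamma$ is nondecreasing. This is the inequality of [BEM66], and we include its short proof in Appendix A. The continuous function $w(t)=(1-t)^{Y_i}-q_i(t)$ has integral zero, so it vanishes at some point of $(0,1)$. There $\gamma$ equals $Y_i$, and hence $w$ has the sign pattern required in (2). Taking $h(t)=1-t$ yields
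$$\frac1{1+Y}=X\ge\int_0^1(1-t)q_i(t)\,dt\ge\int_0^1(1-t)^{Y_i+1}dt=\frac1{2+Y_i}.$$
Thus $\delta_i\le1$.

If $g(B)=1$, then $Y$ and all $\delta_i$ vanish, and we are done. Suppose that $g(B)=0$. The expectation defining $q$ is affine in the retention probability of each point, so $\sum_i(q(t)-q_i(t))=tq'(t)$. Integrating by parts and using $q(1)=0$ gives
$$\sum_i(X_i-X)=X,$$
a case of the standard recursion for the Shapley value [Spr90]. Dividing by $X$, we find that the nonnegative weights
$$\omega_i=\frac{X_i}X-1=\frac{\delta_i}{1+Y-\delta_i}$$
sum to one. Now $\delta_i=(1+Y-\delta_i)\omega_i$ lies between $Y\omega_i$ and $(Y+1)\omega_i$, which proves the last two inequalities. For the first,
$$\delta_i^2=\delta_i(1+Y-\delta_i)\,\omega_i=\big[Y-(1-\delta_i)(Y-\delta_i)\big]\omega_i\le Y\omega_i,$$
where the inequality follows from $\delta_i\le1$ and $Y-\delta_i=Y_i\ge0$. ∎

### 2.3 Comparison with the binomial

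So far we have not used independence. It enters through the modified logarithmic Sobolev inequality [BLM13, Theorem 6.6]. Let $V$ be a function of independent variables $Z_1,\dots,Z_n$, and let $V_i$ be any function of all of them except $Z_i$. If these functions are positive and bounded away from $0$ and $\infty$, then
$$\mathbb E[V\log V]-\mathbb EV\log\mathbb EV\le\sum_i\mathbb E\Big[V\Big(\frac{V_i}V-1-\log\frac{V_i}V\Big)\Big]. \tag{3}$$

For $0<u<1$, define $p(u)\in[0,1]$ by
$$F(u):=\mathbb E[u^Y]=\big(1-(1-u)\,p(u)\big)^n.$$
In words, $p(u)$ is the parameter of the binomial whose generating function agrees with that of $Y$ at $u$.

**Lemma 2.5.** *For every layer, $p(u)$ is nonincreasing in $u$.*

*Proof.* Let $\theta=\log(1/u)>0$ and $c=c(u)=F(u)^{1/n}\le1$. We apply (3) with $V=u^Y$ and $V_i=c\,u^{Y_i}$, so that $V_i/V=ce^{\theta\delta_i}$. Then
$$\begin{aligned}
\sum_i\Big(\frac{V_i}V-1-\log\frac{V_i}V\Big)
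&\le n(c-1-\log c)-(1-c)\theta\sum_i\delta_i+c(e^\theta-1-\theta)\sum_i\delta_i^2\\
&\le n(c-1-\log c)+\big(c(e^\theta-1)-\theta\big)Y.
\end{aligned}$$
The first line follows from $e^{\theta\delta}\le1+\theta\delta+(e^\theta-1-\theta)\delta^2$ for $\delta\in[0,1]$, which holds term by term in the power series. The second uses both $\sum_i\delta_i\ge Y$ and $\sum_i\delta_i^2\le Y$.

The left side of (3) equals $-\theta\,\mathbb E[Yu^Y]-nF\log c$. Cancelling these two terms, and using $(e^\theta-1)\mathbb E[Yu^Y]=(1-u)F'(u)$, leaves
$$0\le n(c-1)F+c(1-u)F'.$$
Since $c'=cF'/(nF)$, this says that $1-c\le(1-u)c'$. Equivalently, $p(u)=(1-c(u))/(1-u)$ has nonpositive derivative. ∎

*Proof of Theorem 2.2.* Fix a layer. Since $\mathbb EX\in[1/m,1]$, there is a $p$ with $\mathbb EW_{n,p}=\mathbb EX$. We claim that
$$\mathbb E[X^r]\le\mathbb E[W_{n,p}^r]\qquad\text{for }r\ge1\text{ and for }r=-1. \tag{4}$$
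Let $w(u)=F(u)-(1-(1-u)p)^n$. For $r\ge1$ and $y\ge 0$, we have $(1+y)^{-r}=\Gamma(r)^{-1}\int_0^1u^y\log^{r-1}(1/u)\,du$, and therefore
$$\mathbb E[X^r]-\mathbb E[W_{n,p}^r]=\frac1{\Gamma(r)}\int_0^1w(u)\log^{r-1}(1/u)\,du.$$
The case $r=1$ shows that $\int_0^1w=0$. Hence $w(u_0)=0$ for some $u_0\in(0,1)$, which means that $p(u_0)=p$. By Lemma 2.5, $w\le0$ to the left of $u_0$ and $w\ge0$ to its right. As $\log^{r-1}(1/u)$ is nonincreasing, (2) proves (4) for $r\ge1$. For $r=-1$, we have $\mathbb EY=n\lim_{u\uparrow1}p(u)\le np(u_0)$, so $\mathbb E[1/X]\le1+np=\mathbb E[1/W_{n,p}]$.

Lemma 2.3 with $\psi(x)=x^r$ now gives $\mathbb E[(\phi/\nu)^r]\le C_r(m)$. The duplicates example attains equality.

It remains to identify the limit. Fix $\lambda>0$ and let $x=1/a(\lambda)$. Every $x\in(0,1)$ arises from exactly one $\lambda$. Whenever $1/(n+1)\le x$, choose $p_n$ with $\mathbb EW_{n,p_n}=x$. Adding one deterministic non-duplicate to the example leaves its value unchanged. Applying (4) to this larger instance gives
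$$\mathbb E[W^r_{n,p_n}]\le\mathbb E[W^r_{n+1,p_{n+1}}].$$
Moreover, $np_n\le1/x$, and the Poisson limit of the mean forces $np_n\to\lambda$. So these moments increase to $\mathbb E[(1+N_\lambda)^{-r}]$, by weak convergence if $r\ge1$ and directly if $r=-1$. Dividing by $x^r$ and taking the supremum over $x$ completes the proof. ∎

### 2.4 Large pricing errors

The two directions of error are asymmetric. In the worst case, a large overcharge is much rarer than a large undercharge.

**Theorem 2.6.** *Every instance satisfies*
$$\Pr[\phi\ge K\nu]\le e^{1-K}\quad(K\ge1),\qquad\qquad\Pr[\phi\le\nu/K]\le e^{-\kappa}\Big(\frac{e\kappa}K\Big)^K\quad(K\ge\kappa).$$
*As $K\to\infty$, the suprema of these probabilities over instances of all sizes are $(1+o(1))e^{-K}$ and $K^{-(1+o(1))K}$, respectively.*

*Proof.* Fix a layer and let $x=\mathbb EX$.

For the upper tail, we use a standard comparison with the exponential distribution [BP75]. Let $\tau\in(0,1]$ satisfy $\Pr[\tau>t\mid B]=(1-t)^Y$ for $0\le t<1$. Then $\mathbb E[\tau\mid B]=X$. For $0<t<1$,
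$$-\frac1t\log\Pr[\tau>t]=-\frac1t\log F(1-t)=n\sum_{j\ge1}\frac{t^{j-1}}j\,\big(p(1-t)\big)^j,$$
which is nondecreasing by Lemma 2.5. The left side is infinite for $t\ge1$. Thus $\Pr[\tau>t]-e^{-t/x}$ is first nonnegative and then nonpositive. Its integral over $(0,\infty)$ is zero, so its integral over $(sx,\infty)$ is nonpositive for every $s\ge0$. With Jensen's inequality, this gives
$$\mathbb E(X/x-s)_+\le\mathbb E(\tau/x-s)_+\le e^{-s}.$$
By Lemma 2.3, $\Pr[\phi\ge K\nu]\le\mathbb E(\phi/\nu-K+1)_+\le e^{1-K}$.

For the lower tail, recall the self-bounding inequality [BLM13, Theorem 6.12]. If $V\ge0$, each $V_i$ omits $Z_i$, $0\le V-V_i\le1$, and $\sum_i(V-V_i)\le V$, then $\log\mathbb Ee^{\theta V}\le(e^\theta-1)\mathbb EV$. By Lemma 2.4, this applies to $V=1+Y=1/X$. For $\theta\ge0$, we obtain
$$\log\mathbb Ee^{\theta x/X}\le(e^{\theta x}-1)\,\mathbb E[1/X]\le(e^\theta-1)\,\mathbb E[x/X]\le\kappa(e^\theta-1),$$
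where the second step uses $x\le1$ and the third uses (4) and $C_{-1}(m)\le\kappa$. The function $v\mapsto e^{\theta/v}$ is convex, so Lemma 2.3 gives the same bound for $\log\mathbb Ee^{\theta\nu/\phi}$. Markov's inequality with $\theta=\log(K/\kappa)$ yields the claim.

We turn to the suprema. Theorem 2.2 with $r=K$ gives $\Pr[\phi\ge K\nu]\le C_K/K^K$. This is at most $(1+o(1))e^{-K}$ by the estimate of $C_r$ in Appendix B. Conversely, take duplicates with $p=K/n$ and let $n\to\infty$. The event $N=0$ has limiting probability $e^{-K}$, and on it $\phi/\nu\to a(K)>K$.

Finally, take duplicates with $p=\lambda/n$, and let $j=\lceil Ka(\lambda)\rceil$. On the event $N=j$, we have $\phi/\nu\to a(\lambda)/(1+j)<1/K$. This event has limiting probability $e^{-\lambda}\lambda^j/j!=K^{-(a(\lambda)+o(1))K}$. Since $a(\lambda)\to1$ as $\lambda\to0$, the exponent in the upper bound is optimal. ∎

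For example, every instance satisfies $\nu/5<\phi<4\nu$ with probability at least $0.9$.

**Remark.** The tail bounds tolerate approximate diminishing returns. Suppose $\Delta_zU(\emptyset)>0$ and $0\le\Delta_zU(T)\le M\Delta_zU(S)$ whenever $S\subseteq T$. The function $G(T)=\min_{S\subseteq T}\Delta_zU(S)$ is nonincreasing, and $G\le\Delta_zU\le MG$. Our proofs apply with $G$ in place of $\Delta_zU$. Hence the two bounds of Theorem 2.6 hold for the events $\phi\ge MK\nu$ and $\phi\le\nu/(MK)$.

## 3 Characterizing the Consistent Semivalues

Averaging over the data set makes sense for valuation rules other than Shapley's. A *semivalue* [DNW81] replaces the uniform measure in (1) by a probability measure $\xi$ on $[0,1]$:
$$\phi_\xi=\int\mathbb E[\Delta_zU(B_t)\mid B]\,\xi(dt).$$
Beta distributions give Beta Shapley [KZ22]. The point mass at $1/2$ gives the Banzhaf value [WJ23], and the point mass at $1$ gives leave-one-out.

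Let $R_\xi$ be the supremum of $\mathbb E[\phi_\xi^2]/(\mathbb E\phi_\xi)^2$ over instances of all sizes with $\mathbb E\phi_\xi>0$. Whether $R_\xi$ is finite depends only on the weight that $\xi$ gives to small coalitions, and very little weight is needed.

**Theorem 3.1.** *Let $c_\xi\in[0,\infty]$ be the least $c$ such that $\xi([0,t])\ge e^{-c/t}$ for all $0<t\le1$. Then*
$$e^{(c_\xi-2)/5}\le R_\xi\le4e^{8c_\xi}.$$
*In particular, $R_\xi$ is finite if and only if $c_\xi$ is finite.*

### 3.1 The threshold

The upper bound rests on two inequalities for a single retention probability.

**Lemma 3.2.** *For a layer, let $f(t)=\mathbb Eq(t)$. Then $\|q(t)\|_2\le f(t)^{1/(1+t)}$ and $f(t/2)\ge f(t)^{1/2}$ for all $t\in[0,1]$.*

*Proof.* Represent a deleted point by a symbol $*$. Let $\mathbb E_t$ denote expectation when coordinate $i$ equals $Z_i$ with probability $t$ and $*$ otherwise, independently over $i$. Consider bounded functions $h\ge0$ that do not decrease when a coordinate is replaced by $*$. Let $T_i$ average over the deletion of coordinate $i$, with $Z_i$ held fixed, and set $b=1+t$. We show that
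$$\|T_1\cdots T_nh\|_2\le(\mathbb E_th^b)^{1/b},\qquad\mathbb E_{t/2}\sqrt h\ge\sqrt{\mathbb E_th}. \tag{5}$$
Taking $h=g$ then proves the lemma.

For one coordinate, normalize so that $h(*)=1$ and $h(Z_1)=1-H$, with $H\in[0,1]$. Pointwise,
$$(1-tH)^2\le1-\frac{2t}b\big(1-(1-H)^b\big).$$
Indeed, the two sides agree at $H=0$, and their derivatives are ordered because $(1-H)^t\le1-tH$. Taking expectations gives
$$\|T_1h\|_2^2\le1-\tfrac2b\big(1-\mathbb E_th^b\big)\le(\mathbb E_th^b)^{2/b},$$
where the last step is Bernoulli's inequality. Also, $\mathbb E_{t/2}\sqrt h\ge1-\frac t2\mathbb EH\ge\sqrt{1-t\,\mathbb EH}$. This proves (5) for $n=1$.

Averaging over some coordinates preserves the monotonicity in the others. The second inequality in (5) therefore follows one coordinate at a time. For the first, let $\mathbb E^{(n)}_t$ act on the last coordinate only. Then
$$\|T_1\cdots T_nh\|_2\le\Big\|\big(\mathbb E_t^{(n)}(T_1\cdots T_{n-1}h)^b\big)^{1/b}\Big\|_2\le\Big(\mathbb E_t^{(n)}\|T_1\cdots T_{n-1}h\|_2^b\Big)^{1/b},$$
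where the last two norms are over $Z_1,\dots,Z_{n-1}$. The first step is the one-coordinate case, and the second is Minkowski's inequality, valid since $b\le2$. Induction on $n$ finishes the proof. ∎

*Proof of Theorem 3.1.* For the upper bound, we may assume $0<c_\xi<\infty$, since $c_\xi=0$ makes $\xi$ the point mass at $0$ and $\phi_\xi$ a constant. By the decomposition into layers and Minkowski's inequality, it suffices to bound $X_\xi=\int q(t)\,\xi(dt)$ for a single layer.

Let $A=4c_\xi$. The function $t\log(1/f(t))$ is nondecreasing and continuous as a map into $[0,\infty]$, and it vanishes at $0$. Let $t_0\in(0,1]$ be the largest $t$ at which it is at most $A$. By Lemma 3.2,
$$\|q(t)\|_2\le f(t)\,e^{t\log(1/f(t))}\le e^Af(t)\qquad(t\le t_0). \tag{6}$$
If $t_0<1$, then $f(t_0)=e^{-A/t_0}$, and the second part of Lemma 3.2 gives
$$\mathbb EX_\xi\ge\xi([0,t_0/2])\,f(t_0/2)\ge e^{-2c_\xi/t_0}e^{-A/(2t_0)}=f(t_0).$$
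Since $q$ is nonincreasing, it follows that
$$\|q(t)\|_2\le\|q(t_0)\|_2\le e^A\,\mathbb EX_\xi\qquad(t>t_0). \tag{7}$$
Integrating (6) and (7) against $\xi$ yields $\|X_\xi\|_2\le2e^A\,\mathbb EX_\xi$, as required.

For the lower bound, assume $R_\xi<\infty$ and let $\rho=\sqrt{\log R_\xi}$. In the duplicates example, $\phi_\xi=\int(1-t)^N\xi(dt)$. Take $p=\lambda/n$ and let $n\to\infty$. The first two moments tend to
$$L(\lambda)=\int e^{-\lambda t}\xi(dt)\qquad\text{and}\qquad\iint e^{-\lambda(s+t-st)}\xi(ds)\,\xi(dt).$$
Let $T,T'$ be independent with law $e^{-\lambda t}\xi(dt)/L(\lambda)$. By Jensen's inequality,
$$R_\xi\ge\mathbb Ee^{\lambda TT'}\ge e^{\lambda(\mathbb ET)^2}.$$
Hence $-L'(\lambda)/L(\lambda)=\mathbb ET\le\rho/\sqrt\lambda$. Integrating from $0$ gives $L(\lambda)\ge e^{-2\rho\sqrt\lambda}$. On the other hand, $L(\lambda)\le\xi([0,t])+e^{-\lambda t}$. Choosing $\lambda=(\beta/t)^2$ with $\beta=2\rho+1$, we get
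$$\xi([0,t])\ge e^{-2\rho\beta/t}\big(1-e^{-\beta/t}\big)\ge e^{-(2\rho\beta+1)/t}.$$
Thus $c_\xi\le4\rho^2+2\rho+1\le5\rho^2+2$. ∎

Every Beta distribution gives $[0,t]$ mass at least a constant times a power of $t$, so every Beta Shapley value has bounded relative variance. A semivalue whose measure vanishes on a neighborhood of $0$ does not.

### 3.2 The Banzhaf value

For the Banzhaf value, we can compute the worst case exactly.

**Proposition 3.3.** *If $\xi$ is the point mass at $1/2$, the maximum of $\mathbb E[\phi_\xi^2]/(\mathbb E\phi_\xi)^2$ over instances of size $m$ is $(9/8)^{m-1}$.*

*Proof.* Let $\phi_\xi^{-k}$ be the value computed without $Z_k$. Diminishing returns gives $\phi_\xi^{-k}/2\le\phi_\xi\le\phi_\xi^{-k}$. Let $M_k=\mathbb E[\phi_\xi\mid Z_1,\dots,Z_k]$ and $A_k=\mathbb E[\phi_\xi^{-k}\mid Z_1,\dots,Z_{k-1}]$. By independence, $A_k/2\le M_k\le A_k$. As in Kantorovich's inequality, we expand $(M_k-A_k/2)(A_k-M_k)\ge0$ to obtain
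$$\mathbb E[M_k^2\mid Z_1,\dots,Z_{k-1}]\le\tfrac32A_kM_{k-1}-\tfrac12A_k^2\le\tfrac98M_{k-1}^2.$$
Iterating proves the upper bound. For duplicates, $\phi_\xi=2^{-N}$, and the ratio is $\big((1-3p/4)/(1-p/2)^2\big)^n$. At $p=2/3$, this equals $(9/8)^n$. ∎

At $m=100$, the worst-case root-mean-square relative error is about $340$ for Banzhaf, and below $0.61$ for Shapley. The comparison concerns relative error under resampling of the data, and the extremal Banzhaf value is very small in absolute terms. It does not conflict with the robustness to noisy potentials established in [WJ23].

## 4 Case Study: Guarantees for a Single Buyer

We now return to the data market of [GKZ20], assuming that every point for sale has diminishing returns.

**Transferring a point.** Suppose a seller and a buyer value $z$ within independent data sets drawn from $\mathcal D^{m-1}$, obtaining $\phi_s$ and $\phi_b$. Then $\mathbb E[\phi_s/\phi_b]=\mathbb E[\nu/\phi_b]\le\kappa<1.3$, and $\kappa$ is the best constant valid for all $m$. Under diminishing returns, even the ordinary data Shapley value is therefore consistent across data sets, up to a factor with small mean.

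**Selling a bundle.** Suppose the broker sells a fixed set $S$ to a buyer who holds an i.i.d. sample $B$. The broker lists $\pi(z)=\mathbb E_B\,\phi(z;U,B\cup S)$ for each $z\in S$. For $|S|=1$, this is the distributional Shapley value. Deterministic points are allowed in Theorem 2.2, so the theorem applies to each $z\in S$. The triangle inequality gives
$$\Big\|\sum_{z\in S}\big(\phi(z;U,B\cup S)-\pi(z)\big)\Big\|_2\le\sqrt{C_2-1}\,\sum_{z\in S}\pi(z).$$
With these prices, the absolute percentage error of the total has root mean square below $61\%$, whatever the sizes of $S$ and $B$.

**Misjudging the buyer.** The broker may be wrong about the size or the distribution of the buyer's data. This error also has a multiplicative bound.

**Proposition 4.1.** *Suppose $\mathcal D'\le b\,\mathcal D$ as measures, and let $\eta=\max\{1,bm'/m\}$. Then*
$$\nu(z;U,\mathcal D,m)\le\eta\cdot\nu(z;U,\mathcal D',m').$$
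*Consequently, for $K\ge\kappa$, a buyer with $m'-1$ i.i.d. points from $\mathcal D'$ values $z$ at less than $\nu(z;U,\mathcal D,m)/(\eta K)$ with probability at most $e^{-\kappa}(e\kappa/K)^K$.*

*Proof.* By linearity, it suffices to treat a layer $g$. Generate an i.i.d. sequence from $\mathcal D$ as follows. Mark each position independently with probability $1/b$. Draw the marked points from $\mathcal D'$, and the others from the normalization of $\mathcal D-\mathcal D'/b$.

Let $\sigma$ be the length of the shortest prefix on which $g$ vanishes, possibly infinite. Define $\sigma'$ likewise for the marked subsequence. The distributional value is the average of $\mathbb E\,g(Z_1,\dots,Z_k)$ over $k=0,\dots,m-1$ [GKZ20, Theorem 2.3]. So the two values are $\mathbb E\min\{\sigma,m\}/m$ and $\mathbb E\min\{\sigma',m'\}/m'$.

The position $P_j$ of the $j$th mark has mean $bj$ and is independent of $\sigma'$. Since $g$ is nonincreasing, $\sigma\le P_{\sigma'}$, where $P_\infty=\infty$. Jensen's inequality, conditionally on $\sigma'$, gives
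$$\mathbb E\min\{\sigma,m\}\le\mathbb E\min\{b\sigma',m\}\le\max\{b,m/m'\}\cdot\mathbb E\min\{\sigma',m'\}.$$
Dividing by $m$ proves the first claim. The second follows from Theorem 2.6. ∎

In particular, a buyer who holds less data than the broker assumed, from the same distribution, keeps the full guarantee against overcharging.

## 5 Discussion

Under diminishing returns, the distributional Shapley value predicts an individual buyer's valuation up to a factor with light tails, and the duplicates game determines the optimal moment bounds. Among semivalues, bounded relative variance requires some weight on small coalitions, with the threshold at $e^{-\Theta(1/t)}$.

The main limitation is the hypothesis. The test accuracy of a general learning algorithm need not have diminishing returns, and harmful points fall outside our results. The example in Section 2.1 shows that some hypothesis is unavoidable, but weaker ones may suffice.

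Two questions remain open. First, we do not know whether (4) extends from powers to all convex functions. If it does, it would also give the exact worst case for the mean absolute percentage error. Second, Theorem 3.1 gives only rough constants, and it would be useful to know whether duplicates are also extremal for the Beta Shapley values used in practice.

## A Review of the Birnbaum–Esary–Marshall Inequality

Fix a family of subsets of a finite set, closed under taking subsets. Delete each element independently with probability $s$, and let $h(s)$ be the probability that the remaining set belongs to the family.

**Lemma A.1** ([BEM66])**.** *For $\alpha\ge1$ and $s\in(0,1)$, we have $h(s^\alpha)\le h(s)^\alpha$.*

*Proof.* We use induction on the number of elements. With no elements, $h$ is identically $0$ or $1$. Otherwise, condition on whether the last element is deleted, and write $h(s)=sh_1(s)+(1-s)h_0(s)$ with $h_1\ge h_0$. Evaluating $h_0$ and $h_1$ at $s$, we have
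$$h(s^\alpha)\le h_0^\alpha+(sh_1)^\alpha-(sh_0)^\alpha\le\big(h_0+s(h_1-h_0)\big)^\alpha=h(s)^\alpha.$$
The first step is the induction hypothesis. The second holds because $sh_0\le h_0$, and the increment of the convex function $x^\alpha$ over an interval of length $s(h_1-h_0)$ is nondecreasing in its left endpoint. ∎

For a nonempty family, $h>0$ on $(0,1)$. Taking logarithms and dividing by $\log s^\alpha<0$ shows that $\log h(s)/\log s$ is nonincreasing in $s$. With $s=1-t$, this is the monotonicity of $\gamma(t)$ used in Lemma 2.4.

## B Growth of the Optimal Constants

**Lemma B.1.** *As $r\to\infty$, we have $C_r\le(1+o(1))(r/e)^r$.*

*Proof.* Let $r\ge60$, fix $\lambda>0$, and let $Q=a(\lambda)/(1+N_\lambda)$. We bound $\mathbb E[Q^r]$ uniformly in $\lambda$. The event $Q\le r/3$ contributes at most $(r/3)^r=o((r/e)^r)$.

Since $a(\lambda)\le1+\lambda$, the event $Q>r/3$ forces both $\lambda>r/3-1$ and $N_\lambda\le3\lambda/r$. For such $\lambda$, we have $a(\lambda)^r=(1+o(1))\lambda^r$ uniformly. The outcome $N_\lambda=0$ then contributes at most
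$$(1+o(1))\lambda^re^{-\lambda}\le(1+o(1))(r/e)^r.$$
For the remaining outcomes, Markov's inequality gives
$$\Pr[N_\lambda\le3\lambda/r]\le e^{6\lambda/r}\,\mathbb Ee^{-2N_\lambda}=e^{\lambda(6/r+e^{-2}-1)}\le e^{-3\lambda/4}.$$
So the event $1\le N_\lambda\le3\lambda/r$ contributes at most $(1+o(1))(\lambda/2)^re^{-3\lambda/4}\le(1+o(1))(2/3)^r(r/e)^r$. Adding the three contributions proves the lemma. ∎
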